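# A Short Proof of Strong Convergence of a Viscosity Extragradient Method for Equilibrium Problems and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a strong convergence theorem of Latif and Eslamian, under their hypotheses on the data and the parameters. The theorem concerns a viscosity extragradient method in a real Hilbert space, applied to finitely many monotone, continuous, Lipschitz-type equilibrium problems and two uniformly asymptotically regular nonexpansive semigroups that have a common solution. We add a projection that has no effect as long as the original iterates stay in the domain. The proof rests on one observation: once the viscosity parameter is small, each step either reduces the distance to the desired solution by a prescribed factor or lands in a fixed ball that meets the solution set only at that point. No prior bound on the iterates is needed, and neither Xu's nor Maingé's lemma is used.

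## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H\neq\{0\}$. The metric projection $P_C$ is nonexpansive, and $y=P_Cx$ is characterized by

$$y\in C,\qquad \langle x-y,z-y\rangle\le0\quad\forall z\in C.\tag{1}$$

The equilibrium problem [1, 2] for a bifunction $f:C\times C\to\mathbb R$ asks for a point of

$$\operatorname{Sol}(f,C)=\{q\in C: f(q,y)\ge0\ \ \forall y\in C\}.\tag{2}$$

As in [8], every bifunction is assumed to satisfy $f(x,x)=0$ and to be convex in its second argument. Continuity refers to the norm topology. We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$, and *of Lipschitz type* with constants $c_1,c_2>0$ if

$$f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in C.\tag{3}$$

A *nonexpansive semigroup* $\mathcal T=\{T(s):s\ge0\}$ on $C$ consists of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$, and continuous orbits. We write $F(U)$ for the fixed point set of a mapping $U$, and $F(\mathcal T)=\bigcap_sF(T(s))$. The semigroup is *uniformly asymptotically regular* (u.a.r.) if, for all $s\ge0$ and all bounded $D\subset C$,

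$$\lim_{t\to\infty}\sup_{x\in D}\|T(s)T(t)x-T(t)x\|=0.\tag{4}$$

The following data are fixed for the whole paper. The mapping $h:C\to C$ is a contraction with constant $k\in[0,1[$. The operator $A$ on $H$ is bounded, linear and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$. The number $\gamma>0$ satisfies $\gamma k<\bar\gamma$, and we put $\mu=(\bar\gamma-\gamma k)/2>0$.

Extending the viscosity method of Moudafi [3], Marino and Xu [4] used the iteration

$$x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_nA)Ux_n\tag{5}$$

to solve the variational inequality

$$x^\star\in\Omega,\qquad\langle(A-\gamma h)x^\star,x-x^\star\rangle\ge0\quad\forall x\in\Omega,\tag{6}$$

where $\Omega$ is the fixed point set of a nonexpansive mapping $U$. The extragradient method of Korpelevich [5] was carried over to equilibrium problems in [6], and Anh [7] combined it with a viscosity step. Latif and Eslamian [8, Theorem 7] then solved (6) over the common solutions of finitely many equilibrium problems and the fixed point problems of two u.a.r. semigroups. Their proof quotes six lemmas. It first bounds the iterates, then derives recursions for $\|x_n-x^\star\|^2$, and finally treats monotone and nonmonotone error sequences separately, using lemmas of Xu [9] and Maingé [10].

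Shorter routes to theorems of this kind are known. Saejung and Yotkaew [11] and He and Yang [12] move the two cases into a lemma on real sequences; see also [15, Lemma 3.1]. Aoyama and Kohsaka [13] prove a general theorem for sequences of quasinonexpansive mappings, and Aoyama [14] obtains simple proofs by reduction to such theorems. The most economical complete argument we know is that of Sulaver [16, Lemmas 2.1 and 2.2], written for a resolvent method. It avoids the two cases but still has three stages: an induction that bounds the iterates, a recursion for the squared error that carries the residuals, and a scalar lemma that compares the residuals with the viscosity parameter.

In this paper one elementary alternative replaces these three stages. Put $v=\gamma h(x^\star)-Ax^\star$ and

$$B=\{x\in H:\mu\|x-x^\star\|^2\le\langle v,x-x^\star\rangle\}.\tag{7}$$

This is the closed ball having $[x^\star,x^\star+v/\mu]$ as a diameter, and (6) gives $B\cap\Omega=\{x^\star\}$. Lemma 4 shows that, for small $\theta_n$, *a step either reduces the distance to $x^\star$ by the factor $1-\mu\theta_n$ or lands in $B$*. Along the steps that fail to reduce the distance in this way, the ball supplies both the boundedness of the iterates and the passage from weak to strong convergence. The other steps need no further analysis.

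The idea of inspecting only the steps that make too little progress goes back to Maingé [10]. Up to its constant, the inequality in (7) is the one satisfied by the *implicit* iterates of Browder [17] and of Marino and Xu [4]. Our contribution is to observe that the explicit iterates satisfy it at every such step, and to base the proof on this fact.

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. Besides the properties of $P_C$ recalled above, we use only these textbook facts (see [19]):

- the Banach contraction principle;
- bounded sequences in $H$ have weakly convergent subsequences;
- $C$ is weakly closed, and a continuous convex function $\phi$ on $C$ is weakly lower semicontinuous;
- for such $\phi$, the function $\phi+\|\cdot-x\|^2$ has a unique minimizer on $C$;
- a bounded self-adjoint operator $M$ has norm $\sup_{\|x\|=1}|\langle Mx,x\rangle|$.

If $y=\sum_j\omega_ju_j$ is a finite convex combination and $p\in H$, expanding the squares gives

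$$\|y-p\|^2+\sum_j\omega_j\|u_j-y\|^2=\sum_j\omega_j\|u_j-p\|^2.\tag{8}$$

The first three lemmas are known, and we prove them so that the argument is complete. Lemma 1 is Minty's lemma [20, 2]. Lemma 2 is the extragradient estimate of [6, 21], kept for an arbitrary test point and derived from the three-point inequality of [22]. Lemma 3 contains Browder's demiclosedness principle (see [19]).

**Lemma 1.** *If $f$ is monotone and continuous, then*

$$\operatorname{Sol}(f,C)=\{q\in C:f(u,q)\le0\ \ \forall u\in C\}.\tag{9}$$

*In particular, this set is closed and convex.*

*Proof.* Monotonicity gives the inclusion $\subset$. Let $q$ belong to the right-hand side, let $y\in C$, and put $u_t=(1-t)q+ty$ for $0<t<1$. Then
$$0=f(u_t,u_t)\le(1-t)f(u_t,q)+tf(u_t,y)\le tf(u_t,y).$$
Dividing by $t$ and letting $t\downarrow0$ gives $f(q,y)\ge0$. ∎

**Lemma 2.** *Let $f$ be monotone and of Lipschitz type, let $L\ge\max\{2c_1,2c_2\}$, $0<\lambda\le1/L$, and $x\in C$. Suppose that $w$ minimizes $2\lambda f(x,\cdot)+\|\cdot-x\|^2$ on $C$ and that $z$ minimizes $2\lambda f(w,\cdot)+\|\cdot-x\|^2$ on $C$. Then*

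$$2\lambda f(u,w)+(1-\lambda L)\|x-w\|^2\le\|x-u\|^2-\|z-u\|^2\quad\forall u\in C.\tag{10}$$

*Proof.* Suppose that $p$ minimizes $\Phi=\phi+\|\cdot-x\|^2$ on $C$, where $\phi$ is convex. For $u\in C$ and $0<t<1$, (8) gives
$$\Phi(p)\le\Phi((1-t)p+tu)\le(1-t)\Phi(p)+t\Phi(u)-t(1-t)\|u-p\|^2.$$
Dividing by $t$ and letting $t\downarrow0$, we get $\Phi(p)+\|u-p\|^2\le\Phi(u)$. In particular,

$$\begin{aligned}2\lambda f(x,w)+\|w-x\|^2+\|z-w\|^2&\le2\lambda f(x,z)+\|z-x\|^2,\\2\lambda f(w,z)+\|z-x\|^2+\|u-z\|^2&\le2\lambda f(w,u)+\|u-x\|^2.\end{aligned}\tag{11}$$

Add these, apply (3) to $x,w,z$, use $f(w,u)\le-f(u,w)$, and drop the nonnegative term $(1-\lambda L)\|z-w\|^2$. ∎

**Lemma 3.** *Let $U:C\to C$ be nonexpansive. Then $F(U)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup q$, and $\|u_n-Uu_n\|\to0$, then $q\in F(U)$.*

*Proof.* Closedness is clear. If $y=\sum_j\omega_ju_j$ is a convex combination of fixed points, then $\|u_j-Uy\|\le\|u_j-y\|$, so (8) with $p=Uy$ gives $y=Uy$. For the last assertion, write
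$$\|q-Uq\|^2=\|u_n-Uq\|^2-\|u_n-q\|^2-2\langle u_n-q,q-Uq\rangle.$$
Since $\{u_n\}$ is bounded and $\|u_n-Uq\|\le\|u_n-Uu_n\|+\|u_n-q\|$, the upper limit of the right-hand side is at most $0$. ∎

The next lemma is the alternative announced in the introduction.

**Lemma 4.** *Let $\Omega\subset C$ be nonempty, closed and convex. Then (6) has a unique solution $x^\star$. Let $0<\theta\le\|A\|^{-1}$, let $x,y\in C$ satisfy $\|y-x^\star\|\le\|x-x^\star\|$, and put $x^+=P_C(\theta\gamma h(x)+(I-\theta A)y)$. Then, with $B$ as in (7),*

$$\|x^+-x^\star\|\le(1-\mu\theta)\|x-x^\star\|\qquad\text{or}\qquad x^+\in B.\tag{12}$$

*Proof.* Fix $\theta\in\,]0,\|A\|^{-1}]$ and put $G(x,y)=\theta\gamma h(x)+(I-\theta A)y$. The quadratic form of $I-\theta A$ lies between $0$ and $1-\theta\bar\gamma$ on unit vectors, so $\|I-\theta A\|\le1-\theta\bar\gamma$. Hence, for $x,y,u\in C$,

$$\|G(x,y)-G(u,u)\|\le(1-2\mu\theta)\|x-u\|\quad\text{whenever }\|y-u\|\le\|x-u\|.\tag{13}$$

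Here $0<2\mu\theta\le\bar\gamma\theta\le1$. Thus $x\mapsto P_\Omega G(x,x)$ is a contraction of $\Omega$. Since $G(x,x)=x-\theta(A-\gamma h)x$, its fixed points are exactly the solutions of (6), by (1). This proves the first assertion.

Put $d=\|x-x^\star\|$ and $e=\|x^+-x^\star\|$. By (1), (13), and $G(x^\star,x^\star)=x^\star+\theta v$,

$$e^2\le\langle G(x,y)-x^\star,x^+-x^\star\rangle\le(1-2\mu\theta)de+\theta\langle v,x^+-x^\star\rangle.\tag{14}$$

If $e>(1-\mu\theta)d$, then $(1-2\mu\theta)d\le(1-\mu\theta)^2d\le(1-\mu\theta)e$. In that event (14) gives $\mu e^2\le\langle v,x^+-x^\star\rangle$, that is, $x^+\in B$. ∎

## 3. Main Results

The following statement contains [8, Theorem 7], as Remark 6 explains.

**Theorem 5.** *Let $f_1,\dots,f_m$ be monotone, continuous bifunctions on $C$, with $f_i$ of Lipschitz type with constants $c_{1,i},c_{2,i}$, and put $L=\max_i\{2c_{1,i},2c_{2,i}\}$. Let $\mathcal T=\{T(s)\}$ and $\mathcal S=\{S(s)\}$ be u.a.r. nonexpansive semigroups on $C$, and suppose that*
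$$\Omega=F(\mathcal T)\cap F(\mathcal S)\cap\bigcap_{i=1}^m\operatorname{Sol}(f_i,C)\neq\emptyset.$$
*With $h$, $A$, $\gamma$ as in Section 1 and $x_0\in C$, define*

$$\begin{aligned}w_{n,i}&=\operatorname*{argmin}_{w\in C}\{\lambda_{n,i}f_i(x_n,w)+\tfrac12\|w-x_n\|^2\},\quad 1\le i\le m,\\z_{n,i}&=\operatorname*{argmin}_{z\in C}\{\lambda_{n,i}f_i(w_{n,i},z)+\tfrac12\|z-x_n\|^2\},\quad 1\le i\le m,\\y_n&=\alpha_nx_n+\sum_{i=1}^m\beta_{n,i}z_{n,i}+\gamma_nT(t_n)x_n+\eta_nS(t_n)x_n,\\x_{n+1}&=P_C\big(\theta_n\gamma h(x_n)+(I-\theta_nA)y_n\big).\end{aligned}\tag{15}$$

*Assume that*

(i) *$t_n\ge0$ and $t_n\to\infty$;*

(ii) *$\theta_n\in\,]0,1[$, $\theta_n\to0$, and $\sum_n\theta_n=\infty$;*

(iii) *$\lambda_{n,i}\in[a,b]\subset\,]0,1/L[$;*

(iv) *the weights $\alpha_n,\beta_{n,1},\dots,\beta_{n,m},\gamma_n,\eta_n\in\,]0,1[$ sum to $1$, and each has a positive lower limit as $n\to\infty$.*

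*Then $\{x_n\}$, $\{w_{n,i}\}$, and $\{z_{n,i}\}$ converge strongly to the unique solution $x^\star$ of (6).*

*Proof.* By Lemmas 1 and 3, $\Omega$ is closed and convex, so Lemma 4 provides $x^\star$. Put $d_n=\|x_n-x^\star\|$. Discarding finitely many terms, we may assume that $\theta_n\le\|A\|^{-1}$, and hence $\mu\theta_n\le1/2$, for all $n$.

Since $f_i(x^\star,w_{n,i})\ge0$, Lemma 2 with $u=x^\star$ gives

$$\|z_{n,i}-x^\star\|^2+(1-bL)\|x_n-w_{n,i}\|^2\le d_n^2.\tag{16}$$

The points $T(t_n)x_n$ and $S(t_n)x_n$ also lie within distance $d_n$ of $x^\star$. Applying (8) to $y_n$, we obtain

$$\|y_n-x^\star\|^2+R_n\le d_n^2,\tag{17}$$

where
$$\begin{aligned}R_n={}&\alpha_n\|x_n-y_n\|^2+\gamma_n\|T(t_n)x_n-y_n\|^2+\eta_n\|S(t_n)x_n-y_n\|^2\\&+\sum_{i=1}^m\beta_{n,i}\big(\|z_{n,i}-y_n\|^2+(1-bL)\|x_n-w_{n,i}\|^2\big).\end{aligned}$$
In particular $\|y_n-x^\star\|\le d_n$, so (12) applies to every step.

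Fix $\varepsilon>0$. We claim that there is an $N$ such that

$$d_{n+1}\le\max\{\varepsilon,(1-\mu\theta_n)d_n\}\quad\forall n\ge N.\tag{18}$$

Suppose instead that this inequality fails for all $n$ in an infinite set $J$. By (12),

$$\mu\varepsilon^2<\mu d_{n+1}^2\le\langle v,x_{n+1}-x^\star\rangle\quad\forall n\in J.\tag{19}$$

Hence $\|y_n-x^\star\|\le d_n\le2d_{n+1}\le2\|v\|/\mu$ for $n\in J$. Shrinking $J$, we may assume that $x_{n+1}\rightharpoonup q\in C$; until the claim is proved, all limits are taken along $J$. As $y_n\in C$ and $\theta_n\to0$,

$$\begin{aligned}\|x_{n+1}-y_n\|&\le\theta_n\|\gamma h(x_n)-Ay_n\|\to0,\\0\le d_n-\|y_n-x^\star\|&\le\mu\theta_nd_n+\|x_{n+1}-y_n\|\to0,\end{aligned}\tag{20}$$

where the second line uses $d_n<\mu\theta_nd_n+d_{n+1}$. Thus $R_n\to0$ by (17). By (iii) and (iv), each of $x_n$, $z_{n,i}$, $w_{n,i}$, $T(t_n)x_n$, $S(t_n)x_n$ differs from $y_n$ by a vector whose norm tends to $0$. All of them therefore converge weakly to $q$.

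For each $s\ge0$, (i) and (4) with $D=\{x_n:n\in J\}$ show that Lemma 3 applies to $U=T(s)$ and $u_n=T(t_n)x_n$. Hence $q\in F(\mathcal T)$, and likewise $q\in F(\mathcal S)$. For each $u\in C$, weak lower semicontinuity of $f_i(u,\cdot)$ and (10) give

$$f_i(u,q)\le\liminf f_i(u,w_{n,i})\le\lim\frac{\|x_n-u\|^2-\|z_{n,i}-u\|^2}{2\lambda_{n,i}}=0,\tag{21}$$

because $\|x_n-z_{n,i}\|\to0$, both sequences are bounded along $J$, and $\lambda_{n,i}\ge a$. By Lemma 1, $q\in\operatorname{Sol}(f_i,C)$ for every $i$. So $q\in\Omega$, and (19) and (6) yield $\mu\varepsilon^2\le\langle v,q-x^\star\rangle\le0$. This contradiction proves (18).

Iterating (18) gives

$$d_{n+1}\le\max\Big\{\varepsilon,\ d_N\prod_{j=N}^n(1-\mu\theta_j)\Big\}\quad\forall n\ge N.\tag{22}$$

The product tends to $0$ because $\sum_j\theta_j=\infty$. As $\varepsilon$ was arbitrary, $d_n\to0$. By (16), also $z_{n,i}\to x^\star$ and $w_{n,i}\to x^\star$. ∎

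**Remark 6.** Theorem 5 differs from [8, Theorem 7] in three ways, none of which weakens it.

(a) In [8] the last line of (15) has no projection. Since $f_i$, $h$, $\mathcal T$ and $\mathcal S$ are defined only on $C$, that scheme is defined only while its iterates stay in $C$, and then it coincides with (15). The iterates can leave $C$: for $C=[1,2]\subset\mathbb R$, $f_i=0$, $T(s)=S(s)=I$, $h\equiv1$, $A=I/2$, $\gamma=1/4$ and $x_0=1$, the unprojected step gives $x_1=1-\theta_0/4$. Inserting $P_C$ is a standard remedy; see [18].

(b) In [8] the products $\alpha_n\beta_{n,i}$, $\alpha_n\gamma_n$, $\alpha_n\eta_n$ and $\beta_{n,i}(1-2\lambda_{n,i}c_{1,i})$ are required to have positive lower limits. Given (iii), this is equivalent to the lower limit condition in (iv), because the weights lie in $]0,1[$ and $1-2\lambda_{n,i}c_{1,i}\ge1-bL>0$.

(c) The assumptions in [8] that $\bar\gamma<1$ and that $f_i(x,\cdot)$ is subdifferentiable are not needed.

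**Remark 7.** In [8, (46)–(47)] a weak limit is taken in the first argument of $f_i$. In (21) it is taken only in the second argument, where convexity justifies it. Theorem 5 therefore holds under norm continuity, and in particular if continuity is understood in the weak sense.

## 4. Application

For $F:C\to H$, let $VI(F,C)$ be the set of $q\in C$ such that $\langle Fq,y-q\rangle\ge0$ for all $y\in C$. As in [8, Theorem 8], the main result specializes to these variational inequalities.

**Corollary 8.** *Let $F_1,\dots,F_m:C\to H$ be monotone and $L$-Lipschitz, with $L>0$. Let $\mathcal T$ and $\mathcal S$ be u.a.r. nonexpansive semigroups on $C$, and suppose that*
$$\Omega=F(\mathcal T)\cap F(\mathcal S)\cap\bigcap_{i=1}^mVI(F_i,C)\ne\emptyset.$$
*Take $h$, $A$, $\gamma$ as in Section 1 and $x_0\in C$, and replace the first two lines of (15) by*

$$w_{n,i}=P_C(x_n-\lambda_{n,i}F_ix_n),\qquad z_{n,i}=P_C(x_n-\lambda_{n,i}F_iw_{n,i}).\tag{23}$$

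*If (i)–(iv) hold, then $\{x_n\}$ converges strongly to the unique solution of (6).*

*Proof.* The bifunction $f_i(x,y)=\langle F_ix,y-x\rangle$ is monotone, continuous and affine in $y$, and $\operatorname{Sol}(f_i,C)=VI(F_i,C)$. It satisfies (3) with $c_1=c_2=L/2$, since the left-hand side of (3) equals
$$\langle F_ix-F_iy,y-z\rangle\ge-L\|x-y\|\,\|y-z\|\ge-\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$
Completing the square turns the two minimizations in (15) into (23), and Theorem 5 applies. ∎
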